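# The Critical Horizon of Weakly Coupled Mean Field Games with Individual-State Partial Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ agents on the circle whose dynamics and costs are coupled through their empirical distribution. Each agent observes only its own state in white noise, may randomize privately, and minimizes its average cost over a horizon $T_N\to\infty$. We ask on which horizons mean field game (MFG) theory describes the $\epsilon$-Nash equilibria, $\epsilon\to0$. If $T_N=O(N)$, every such equilibrium with a deterministic mean field asymptotically solves the partially observed MFG. This range is exact. Suppose that the sensor is injective, the dynamic coupling is nondegenerate and of small fixed strength $\gamma$, zero control minimizes the running cost, and the MFG cost exceeds the social optimum by more than $C\gamma^{1/3}$. Then equilibria with a deterministic mean field improve on every MFG solution if and only if $T_N/N\to\infty$, and in that case they can come within $C\gamma^{1/3}$ of the optimum. No public signal or communication channel is used: the agents pool their observations through the dynamics. For positive semidefinite cost couplings and $T_N=o(N)$, no equilibrium, even with a random mean field, improves on the MFG cost by more than $C\gamma^{1/3}$.

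## 1. Introduction

MFG theory, due to Huang, Malhamé and Caines [11] and Lasry and Lions [14], replaces a game of $N$ agents by the control problem of one agent facing a deterministic flow of distributions. Its premise is that the population does not respond to any single member. Şen and Caines [18] studied an information pattern in which this premise looks especially safe: each agent sees only its own state, corrupted by noise. On a fixed horizon, under regularity and gain conditions, they showed that best responses driven by a nonlinear filter form an $\epsilon$-Nash equilibrium.

The converse question is whether the MFG accounts for all equilibria. On a fixed horizon with nondegenerate noise it does, in a weak sense, even when agents observe one another [13]. With ergodic costs it does not when they observe and remember one another's positions [4]. The classical ergodic convergence results concern own-state feedback and uncoupled dynamics [7, 14]. The model of [18] lies between these cases. No agent is observed by another, but each enters all the drifts with weight $1/N$. For how long does such an agent remain negligible?

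We show that the answer is a time of order $N$.

1. If $T_N=O(N)$, every asymptotic Nash equilibrium with a deterministic mean field is a long-run MFG solution (Theorem 3.3). Only regularity of the data is needed.
2. If $T_N/N\to\infty$, however slowly, the population can enforce nearly efficient behaviour. This requires an injective sensor, weak nondegenerate coupling, a running cost minimized at zero control, and an inefficient MFG. With item 1 it gives an equivalence (Theorem 5.3).
3. Under the same assumptions on the data, if the cost coupling is positive semidefinite and $T_N=o(N)$, random mean fields do not help appreciably (Theorem 5.4).

The scale has a simple heuristic explanation. A drift change of order $1/N$ gives one observer relative entropy of order $T/N^2$, and all observers together $T/N$. This information is, however, scattered over $N$ private records. Most of the paper shows that the population can still use it, without even a logarithmic loss.

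There are three technical steps. First, an observability property of the linearized Zakai equation yields local statistics whose *sum* measures, to any accuracy, a prescribed linear functional of a deviating agent's occupation measure. Second, a two-stage relay delivers this sum to every agent in time $o(N)$, using only the controlled dynamics. Third, we construct nearly efficient behaviour against which every significantly profitable deviation raises one such functional. Enforcement then uses review strategies in the manner of Radner [17].

Section 2 gives the model. Section 3 treats horizons of order $N$ and the McKean–Vlasov approximation. Section 4 constructs the statistics and the relay, and Section 5 proves the main result. Sections 6 and 7 contain an example and a comparison with related work, and Section 8 concludes.

We write $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $f[x,\mu]=\int f(x,x')\mu(dx')$, and define $L[x,u,\mu]$ likewise. The total variation norm is $\|\cdot\|$ and the 1-Wasserstein distance is $W$. For $\delta$ of zero mass, $|\delta|_{-1}=\sup\{\delta(\phi):\|\phi'\|_{L^2}\le1\}$ is the norm of the Hilbert space $H^{-1}$. Thus $cW(\mu,\mu')\le|\mu-\mu'|_{-1}\le C\|\mu-\mu'\|$. Horizons and the endpoints of time intervals are integers.

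## 2. The Partially Observed Game on Long Horizons

Agent $i$ has state $z_i\in\mathbb T$, control $u_i\in U$ and observation $y_i\in\mathbb R^d$. With $\mu^N_t=N^{-1}\sum_j\delta_{z_j(t)}$, its dynamics and cost are
$$dz_i=\big(u_i+f[z_i,\mu^N_t]\big)dt+dw_i,\qquad dy_i=h(z_i)\,dt+d\nu_i,$$
$$J_i=\frac1T\,\mathbb E\int_0^TL[z_i,u_i,\mu^N_t]\,dt,\qquad J^N=\frac1N\sum_iJ_i .$$
The $w_i,\nu_i$ are independent Brownian motions, independent of the initial states, whose joint law is arbitrary. At each integer time every agent draws an independent private uniform *seed*. A decentralized control is a nonanticipative Borel function of the agent's own observations and seeds. Solutions are weak solutions, given by Girsanov's theorem.

- **(A1)** $U\subset\mathbb R$ is compact and contains $0$ and another point, $f\in C^1(\mathbb T^2)$, $h\in C^2(\mathbb T;\mathbb R^d)$, and $L$ is Lipschitz.

Let $M\ge1$ bound $d$, $\max_U|u|$ and the corresponding norms of $f,h,L$. Put $\gamma=\sup|\partial_{x'}f(x,x')|$. Constants $C,c>0$ depend only on $M$. Constants $C'$ may also depend on objects fixed before $N\to\infty$.

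**Definition 2.1.** A decentralized profile is *$\epsilon$-Nash* if no agent can lower its cost by more than $\epsilon$, even with a control that uses all of $y_1,\dots,y_N$. Given $T_N\to\infty$, an *asymptotic Nash equilibrium* is a sequence of $\epsilon_N$-Nash profiles with $\epsilon_N\to0$. It has a *deterministic mean field* if, for some deterministic flows $m^N$ of probability measures,
$$\delta_N:=\frac1{T_N}\mathbb E\int_0^{T_N}W(\mu^N_t,m^N_t)\,dt\to0 .\tag{2.1}$$

The *generic agent* in a deterministic *environment* $m=(m_t)_{t\in I}$ satisfies
$$dz=\big(u+f[z,m_t]\big)dt+dw,\qquad dy=h(z)\,dt+d\nu .$$
Its control depends on a seed $\zeta$ and on the increments of $y$ in $I$. We write $\omega=(z,y,\zeta)$. The agent *rests* when $u=0$. The flow is *consistent* with the control if $z_t$ has law $m_t$ for all $t$.

For a running cost $\mathcal L(t,x,u)$, let $V_I(\alpha)$ be the infimum of $\mathbb E\int_I\mathcal L\,dt$ from the initial law $\alpha$, and let $\underline V_I=\inf_\alpha V_I(\alpha)$. For a flow on $[0,T]$ and a *price* $p(t,x)$, set
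$$\mathcal V(m,p)=T^{-1}\underline V_{[0,T]}\quad\text{for}\quad\mathcal L=L[x,u,m_t]+p(t,x)-m_t(p(t,\cdot)),$$
and $\mathcal V(m)=\mathcal V(m,0)$.

**Definition 2.2.** Flows $m^k$ on $[0,T_k]$, $T_k\to\infty$, form a *long-run MFG solution* if there are initial laws and controls for which, in the environment $m^k$, the average cost is $\mathcal V(m^k)+o(1)$ and $T_k^{-1}\int W(\mathrm{Law}(z_t),m^k_t)\,dt\to0$.

Let $J_{\rm MF}$ be the infimum of $\liminf\mathcal V(m^k)$ over such solutions. The social optimum is $J_*=\liminf_{N,T\to\infty}\inf J^N$, where the infimum is over decentralized profiles.

We use two standard facts. A diffusion on $\mathbb T$ with unit noise and bounded Markov drift has, after unit time, a density bounded above and below by positive constants [1]. If two laws $P,P'$ differ by a change of drift whose squared norm has time integral $Q$, then
$$\|P-P'\|\le(\mathbb E_PQ)^{1/2},\qquad \mathbb E_P\Big(\frac{dP'}{dP}-1\Big)^2\le e^{\|Q\|_\infty}-1 .\tag{2.2}$$

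The agent that may deviate is always labelled $1$. Put $n=N-1$ and $\mu^\circ_t=n^{-1}\sum_{j\ne1}\delta_{z_j(t)}$. In the *reduced system*, $\mu^\circ$ replaces $\mu^N$ in the drifts of the agents $j\neq1$. Since they are decentralized, their joint law then does not depend on the control of agent $1$. On an interval of length $S$, this change of drift has
$$Q\le C\gamma^2S/N .\tag{2.3}$$

## 3. Nonlinear Filtering and McKean–Vlasov Approximation on Long Horizons

### 3.1. The Control Problem of the Generic Agent

Knowledge of the initial state has bounded value. The concavity argument below goes back to the finite-state theory [16].

**Lemma 3.1.** *Assume (A1) and $|\mathcal L|\le B$. Then $\sup_\alpha V_I(\alpha)\le\underline V_I+CB$. If $I$ is cut into $I_1,\dots,I_k$, then*
$$\sum_l\underline V_{I_l}\le\underline V_I\le\sup_\alpha V_I(\alpha)\le\sum_l\underline V_{I_l}+CBk .$$

*Proof.* We first show that, for any control and initial law, the filter $\pi_1$ has density at least $c$ with probability at least $c$. Freeze $(y,\zeta)$ in the Kallianpur–Striebel formula [2] and integrate $\int h(z)\cdot dy$ by parts. On $\{\sup_{t\le1}|y_t|\le1\}$, the likelihood is then comparable to the Girsanov density for the extra drift $-y_t\cdot h'(z)$. So $\pi_1$ is comparable to the law of a diffusion with bounded drift. The event has probability at least $c$ by (2.2).

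Let $V_k$ be the value from time $k$ to the end of $I$. Resting for one unit gives $V_k(\alpha)\le B+V_{k+1}(\alpha')$, where $\alpha'$ has density at most $C$. From any other law $\beta$, the next filter dominates $c\alpha'$ with probability at least $c$. Since $V_{k+1}$ is concave,
$$V_k(\beta)\ge-B+c^2V_{k+1}(\alpha')+(1-c^2)\inf V_{k+1}.$$
Thus $\operatorname{osc}V_k\le2B+(1-c^2)\operatorname{osc}V_{k+1}$, which proves the first claim. The lower bound in the second follows by conditioning at each left endpoint. The upper bound follows by concatenating controls that are nearly optimal for the successive state laws. ∎

**Lemma 3.2.** *Assume (A1), and let the agents $j\ne1$ be decentralized. Condition on the whole past before $I$, and let $m$ be a deterministic flow. The law of $(z_1,u_1)$ on $I$ is within*
$$C\gamma\Big(\mathbb E\int_IW(\mu^N_t,m_t)^2dt+|I|/N\Big)^{1/2}$$
*in total variation of the law of a generic agent in the environment $m$, with the same starting point and some control. If agent $1$ uses only its own new observations and seeds, the control is the same.*

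*Proof.* Pass to the reduced system, replace $\mu^N$ by $m$ in the drift of agent $1$, and apply (2.2). The other agents are now independent of $(w_1,\nu_1)$, so their observations can be absorbed in the seed. ∎

### 3.2. Horizons of Order $N$

**Theorem 3.3.** *Assume (A1), $T_N\to\infty$ and $T_N=O(N)$. If an asymptotic Nash equilibrium has a deterministic mean field $(m^N)$, then $(m^N)$ is a long-run MFG solution and $\max_i|J_i-\mathcal V(m^N)|\to0$. The same holds along subsequences.*

*Proof.* Write $T=T_N$ and $m=m^N$. Cut $[0,T]$ into intervals of length $S$, the last possibly shorter. For $|\mathcal L|\le B$, Lemmas 3.1 and 3.2 and Jensen's inequality give
$$\frac1T\mathbb E\int_0^T\mathcal L(t,z_i,u_i)\,dt\ge\frac{\underline V_{[0,T]}}T-CB\Big(\frac1S+\frac1T+\gamma\sqrt{S\delta_N+S/N}\Big).\tag{3.1}$$
This holds for every decentralized profile and every flow. Letting $N\to\infty$ and then $S\to\infty$ yields $J_i\ge\mathcal V(m)-o(1)$.

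Now let agent $1$ deviate. On each interval it forgets the past and uses a control that is optimal within $1$ for the environment $m$, the cost $L[x,u,m_t]$, and the law of $z_1$ at the left endpoint. That law is determined by the earlier choices.

The bounded variable $T^{-1}\int W(\mu^\circ_t,m_t)dt$ depends only on the other agents, and it tends to zero in probability in equilibrium. By (2.2), (2.3) and $T=O(N)$, it does so in the reduced system, and hence under the deviation. Thus (2.1) survives the deviation. By Lemmas 3.1 and 3.2, the deviation costs at most $\mathcal V(m)+C/S+o(1)$. The Nash property now gives $J_i\le\mathcal V(m)+o(1)$, uniformly in $i$.

Finally, fix an initial law. Because controls can be mixed, the pairs (average cost, flow of densities) of the generic agent form a convex subset of $\mathbb R\times L^1(T^{-1}dt\,dx)$. Apply (3.1) to $\mathcal L=\beta L[x,u,m_t]+p(t,x)$ with $|\beta|,|p|\le1$, and average over $i$. By Lemma 3.1 and the Hahn–Banach theorem, $(J^N,\mathbb E\mu^N)$ lies within $o(1)$ of that set. This supplies the controls required by Definition 2.2. ∎

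### 3.3. Stable Plans and a Law of Large Numbers

- **(A2)** $\gamma\le\gamma_0$, where $\gamma_0\in(0,1]$ is a sufficiently small constant depending only on $M$.

**Lemma 3.4.** *Assume (A1)–(A2).*

(i) *A control and a law of $(z_0,\zeta)$ determine a unique consistent flow. Initial laws at total variation distance $e$ give path laws on $[0,t]$ at distance at most $2e\exp(C\gamma^2t)$.*

(ii) *At rest, consistent flows satisfy $W(m_t,m_t')\le Ce^{-ct}W(m_0,m_0')$. For $t\ge1$ the same bound holds for $\|m_t-m_t'\|$.*

(iii) *At rest, the time-$t$ laws of the reduced system from any two configurations are within $CNe^{-ct}$ in total variation.*

*Proof.* By (2.2), the distance $e_t$ in (i) satisfies $e_t\le e+C\gamma(\int_0^te_s^2ds)^{1/2}$. Gronwall's lemma and Picard iteration give (i).

For (iii) we use Eberle's componentwise reflection coupling [6]. Let $r_j\in[0,\pi]$ be the distance between the two copies of agent $j$. Make their noises equal when $r_j\le\eta/2$ and opposite when $r_j\ge\eta$, with Lipschitz interpolation in between.

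Define $\varrho(0)=0$ and $\varrho'(r)=e^{M(\pi-r)}-1$. Then $\varrho$ is concave and comparable to $r$, with $\varrho'(\pi)=0$ and $2\varrho''+2M\varrho'=-2M$. The drifts of the two copies differ by at most $\min(2M,Mr_j)+\gamma n^{-1}\sum_lr_l$. There is no local time at $0$, where the noises agree. Itô's formula for $E_t=n^{-1}\sum_j\mathbb E\varrho(r_j)$ therefore gives
$$\dot E_t\le-(c-C\gamma)E_t+C\eta .$$
Letting $\eta\to0$ gives exponential decay in the $\ell^1$ Wasserstein distance. During the last unit of time, steer one copy linearly onto the other. The drift is Lipschitz in $\ell^2$ uniformly in $N$, so (2.2) converts this bound to total variation.

The same calculation for one pair, with $W(m_t,m'_t)\le\mathbb Er_t$, proves (ii). ∎

In particular, there is a unique stationary resting law $\bar m$.

**Definition 3.5.** A *plan* $a$ of period $\tau$ rests on $[0,\tau_0]$ and then, in its *working phase* $[\tau_0,\tau]$, uses a seed and the observation increments after $\tau_0$. We require $\tau_0\ge C_0(1+\gamma^2\tau)$.

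By Lemma 3.4 we can fix $C_0=C_0(M)$ so that $m_0\mapsto m_\tau$ is a $\frac12$-contraction in $W$ for every plan. We also require $C_0\gamma_0^2\le\frac12$. Each plan then has a unique periodic consistent flow $m^a$. Its average cost in this flow is denoted by $J(a)$.

We write $X\prec x_N$, or $X=O_\prec(x_N)$, if $\|X\|_{L^q}\le C'_{q,\varepsilon}N^\varepsilon x_N$ for all $q<\infty$ and $\varepsilon>0$. Such bounds are uniform in the control of agent $1$ and in the past on which we condition. Put $\ell=\lceil\log^2N\rceil$.

A function $\Gamma(\omega)$ with values in a separable Hilbert space is *regular* if each of its conditional moments given $(z_0,\zeta)$ is bounded. By (2.2), this property does not depend on the environment. Write $\bar\Gamma=n^{-1}\sum_{j\ne1}\Gamma(\omega_j)$.

**Lemma 3.6.** *Assume (A1)–(A2) and let $\Gamma$ be regular. The following hold in both the true and the reduced system.*

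(i) *Suppose that the agents $j\ne1$ use one control on a fixed interval $[0,S]$, from a deterministic configuration. Then $\bar\Gamma-\mathbf E\Gamma\prec N^{-1/2}$, where $\mathbf E$ refers to the consistent flow starting from $\mu_0^\circ$.*

(ii) *Suppose that they repeat a plan $a$. In each period after the first $\ell$, the same bound holds with $\mathbf E$ referring to $m^a$. In particular, $|\mu^\circ_t-m^a_t|_{-1}\prec N^{-1/2}$.*

*Proof.* (i) We compare with independent agents by Girsanov's theorem, as in [12]. Let $m$ be the consistent flow and $P$ the law of the system. Let $P'$ be the law under which the agents $j\ne1$ move in the environment $m$. Under $P'$ they are independent, and their average law at time $t$ is $m_t$.

The variable $X_k=(N\int_k^{k+1}W(\mu_t^\circ,m_t)^2dt)^{1/2}$ has bounded $P'$-mean, and changing one path changes it by $O(N^{-1/2})$. McDiarmid's inequality gives $P'(X_k\ge r)\le Ce^{-c_0r^2}$ with $c_0$ absolute. For the true system we use $\mu^N$ in place of $\mu^\circ$, which changes $X_k$ by $O(N^{-1/2})$.

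For $r\ge1$, let $\theta$ be the first time $t$ at which $N\int_k^tW^2=4^kr^2$, where $t\in(k,k+1]$. Up to time $\theta\wedge(k+1)$ we have $Q\le2\gamma^24^kr^2$. By Cauchy–Schwarz,
$$P(k<\theta\le k+1)\le C\exp\big(-(c_0/2-\gamma^2)4^kr^2\big).$$
If $\gamma_0^2\le c_0/4$, every event $B$ therefore satisfies
$$P(B)\le Ce^{-c_0r^2/4}+P'(B)^{1/2}e^{4^S\gamma^2r^2}.$$
Taking $r^2$ to be a small multiple of $\log(1/P'(B))$ gives $P(B)\le C'P'(B)^\beta$ for some $\beta=\beta(S)>0$. All $P'$-moments of $\sqrt N(\bar\Gamma-\mathbf E\Gamma)$ are bounded, by the Marcinkiewicz–Zygmund inequality. Hence so are its $P$-moments.

(ii) Put $e_k=W(\mu^\circ_{k\tau},m_0^a)$. By (i), $e_{k+1}\le e_k/2+O_\prec(N^{-1/2})$, so $e_k\prec N^{-1/2}$ for $k\ge\ell-1$. Apply (i) on $[k\tau,(k+2)\tau]$ to a function of the second period. By Lemma 3.4, during that period the consistent flow is within $C'e_k$ of $m^a$ in total variation. Regularity and (2.2) show that the two means of $\Gamma$ differ by at most $C'e_k$. ∎

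## 4. Detection of a Single Agent by the Population

Throughout this section we assume (A1), (A2) and the following.

- **(A3)** $h$ is injective.
- **(A4)** The functions $\partial_{x'}f(x,\cdot)$, $x\in\mathbb T$, span a dense subspace of the mean-zero functions in $L^2(\mathbb T)$.

Condition (A4) forces $\gamma>0$. It holds for $f=f_0(x)+\gamma\kappa(x-x')$ if $\hat\kappa(k)\ne0$ for all $k\neq0$.

### 4.1. Observation Statistics and Their Linear Response

**Lemma 4.1.** *For a fixed seed, the set of times at which the filter $\pi_t$ of the generic agent is deterministic has measure zero.*

*Proof.* The continuous semimartingale $\pi_t(h)-\mathbb E\pi_t(h)$ accumulates no quadratic variation on its zero set. By the filtering equation, its diffusion matrix is $\mathrm{Cov}_{\pi_t}(h)$. This is nonzero because $\pi_t$ has a density and $h$ is injective. ∎

Fix a control on $[0,\tau]$, with consistent flow $m$ and path law $\mathbf P$. We need two cases. In the *periodic* case the control is a plan $a$ and $m=m^a$. In the *one-shot* case $m_0=\bar m$.

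Let $\mathcal H=L^2([0,\tau];H^1(\mathbb T)/\mathbb R)$. Its dual is $\mathcal H^*=L^2([0,\tau];H^{-1})$, with pairing $\langle p,\delta\rangle=\int_0^\tau\delta_t(p(t,\cdot))dt$. Using mean-zero representatives, define the bounded functional $\mathcal Ip(\omega)=\int_0^\tau p(t,z_t)dt$.

Let $\chi(\omega)$ be bounded. In the periodic case, put $F=\sum_{k\ge0}\Pi^k(\mathbf E[\chi\,|\,z_0=\cdot]-\mathbf E\chi)$, where $\Pi$ is the transition kernel over one period. The series converges uniformly, because the initial rest gives Doeblin's condition. In the one-shot case, put $F=0$. Martingale representation [9] gives
$$\chi-\mathbf E\chi+F(z_\tau)-F(z_0)=g(z_0,\zeta)+\int_0^\tau H\,dw+\int_0^\tau H'\cdot d\nu .\tag{4.1}$$
Here $g$ is bounded, and $\mathbf E[g\,|\,z_0]=0$ in the periodic case. By the Burkholder–Davis–Gundy inequality, the $\mathcal H$-valued function $\Gamma(\omega)=(H_tf(z_t,\cdot))_{t\le\tau}$ has a regular version. Define $\mathcal T\chi=\mathbf E\Gamma$.

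**Proposition 4.2.** *Fix a set $Z$ of seeds with positive probability. Let $\Psi$ be the space of bounded functions of $(y,\zeta)$ that vanish for $\zeta\notin Z$. The prices $p$ satisfying*
$$p=\mathcal T(\psi+\mathcal Ip)\quad\text{for some }\psi\in\Psi\tag{4.2}$$
*are dense in $\mathcal H$.*

*Proof.* For $\delta\in\mathcal H^*$ put $G_t(x)=\delta_t(f(x,\cdot))$. Itô's isometry and the series for $F$ give
$$\langle\mathcal T\chi,\delta\rangle=\mathbf E\Big[(\chi+F(z_\tau))\int_0^\tau G_t(z_t)dw\Big]=\mathbf E[\chi D_\tau],\qquad D_t=g_0(z_0)+\int_0^tG_s(z_s)dw .$$
In the one-shot case $g_0=0$. In the periodic case $g_0m_0=\sum_{k\ge0}q\Pi^k$, where $q$ is the zero-mass measure $q(\phi)=\mathbf E[\phi(z_\tau)\int G\,dw]$. In both cases $\mathbf E|g_0|\le C'\|\delta\|_{\mathcal H^*}$.

*Step 1: $\mathcal T\Psi$ is dense.* Suppose that $\delta$ annihilates it. Pass to the reference measure $\tilde{\mathbf P}$, under which $y$ is a Brownian motion independent of $(z_0,\zeta,w)$. With $\Lambda_t$ the likelihood, put
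$$\rho_t(\phi)=\tilde{\mathbf E}[\phi(z_t)\Lambda_t\,|\,y,\zeta],\qquad \dot\rho_t(\phi)=\tilde{\mathbf E}[\phi(z_t)\Lambda_tD_t\,|\,y,\zeta].$$
Itô's formula and conditioning, as in the derivation of the Zakai equation [2], give for $\phi\in C^2$
$$d\dot\rho_t(\phi)=\Big[\dot\rho_t\big(\tfrac12\phi''+(u+f[\cdot,m_t])\phi'\big)+\rho_t(G_t\phi')\Big]dt+\dot\rho_t(h\phi)\cdot dy .$$

For almost every $\zeta\in Z$ we have $\dot\rho_\tau(1)=0$, so the martingale $\dot\rho(1)$ vanishes. Whenever $\dot\rho(\phi)\equiv0$, its martingale part vanishes, so $\dot\rho(h\phi)\equiv0$. Hence $\dot\rho$ annihilates all polynomials in $h$. By (A3) and the Stone–Weierstrass theorem, $\dot\rho=0$.

It follows that $\rho_t(G_t\phi')=0$ for almost every $t$ and all $\phi$. Thus $G_t\rho_t$ is a multiple of Lebesgue measure. Since $\rho_t$ has a positive density, $G_t\not\equiv0$ would force $\pi_t\propto dx/|G_t|$, which is deterministic. By Lemma 4.1, $G_t\equiv0$ for almost every $t$. Then (A4) gives $\delta=0$.

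*Step 2: the feedback term.* The adjoint of $\mathcal{TI}$ sends $\delta$ to the flow $\phi\mapsto\mathbf E[\phi(z_t)D_\tau]$. For $\delta$ in the unit ball, these flows are bounded in total variation. They are also uniformly $\frac14$-Hölder in $H^{-1}$, because $|\phi(x)-\phi(x')|\le\|\phi'\|_{L^2}|x-x'|^{1/2}$. By the Arzelà–Ascoli theorem, $\mathcal{TI}$ is compact.

So $\mathrm{Id}-\mathcal{TI}$ is an open map onto a closed subspace of finite codimension. The dense subspace $\mathcal T\Psi$ meets this range in a dense subspace of it. Its preimage is therefore dense in $\mathcal H$. ∎

We now explain the purpose of (4.2). Let the agents $j\ne1$ use the fixed control during a period that starts at a positive time. The law of $\omega_j$ is absolutely continuous with respect to $\mathbf P$. Evaluated on $\omega_j$, the process $w$ equals $w_j+\int f[z_j,\mu^N_t-m_t]dt$. Thus (4.1) becomes
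$$\chi(\omega_j)-\mathbf E\chi+\Delta F_j=\mathcal M_j+\langle\Gamma(\omega_j),\mu^N-m\rangle .\tag{4.3}$$
Here $\Delta F_j$ is the increment of $F(z_j)$ over the period, and
$$\mathcal M_j=g(z_j(0),\zeta_j)+\int H\,dw_j+\int H'\cdot d\nu_j .$$
By (2.2), $\mathcal M_j$ and $\Gamma(\omega_j)$ have bounded moments. In the periodic case the $\mathcal M_j$ are martingale differences, orthogonal across agents and periods.

Take $\chi=\psi+\mathcal Ip$, where (4.2) holds and $\mathbf E\psi=0$. When (4.3) is summed over $j$, the term $n\langle p,\mu^\circ-m\rangle$ appears on both sides and cancels:
$$\sum_{j\ne1}\psi(\omega_j)=\sum_{j\ne1}\mathcal M_j+R+\frac nN\langle\bar\Gamma,\delta_{z_1}-\mu^\circ\rangle,\tag{4.4}$$
$$R=n\langle\bar\Gamma-p,\mu^\circ-m\rangle-\sum_{j\neq1}\Delta F_j .$$
The last term of (4.4) is the trace left by agent $1$. It is absent in the reduced system.

### 4.2. Reviews

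Fix a plan $a$ and a pair $(p,\psi)$ satisfying (4.2) in the periodic case, with all seeds allowed and $\mathbf E\psi=0$.

A *block* consists of $\ell$ periods of rest, $\ell$ periods of $a$, and $A=\lceil\sqrt N\rceil$ further periods of $a$, called *monitored*. A *review* consists of $K/A$ blocks, where $K$ is a multiple of $A$ with $K/N\to\infty$ and $K\le N\log N$. Define the bounded variable
$$X=\frac1K\sum_{\text{monitored periods}}\langle p,\delta_{z_1}-m^a\rangle .$$

**Lemma 4.3.** *There are constants $c_N$ for which the private scores*
$$Z_j=\sum_{\rm monitored}\psi(\omega_j)-\frac{Kc_N}{An}$$
*satisfy, uniformly in the past and in the control of agent $1$,*
$$Z_j\prec\sqrt N,\qquad\frac1K\sum_{j\ne1}Z_j-X\to0\quad\text{in }L^2 .$$
*If agent $1$ conforms, then $X\to0$ and its average cost over the review tends to $J(a)$, both in $L^2$.*

*Proof.* Sum (4.4) over the monitored periods and divide by $K$. By orthogonality, the martingale terms have $L^2$ norm at most $C'\sqrt{N/K}\to0$. By Lemma 3.6, the last terms give $X+O_\prec(N^{-1/2})$.

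Let $R_B$ be the sum of $R$ over the monitored periods of a block. By Lemma 3.6, its quadratic part is $O_\prec(A)$. Its other part telescopes to the difference of two sums, each equal to $n\,m^a_0(F)+O_\prec(\sqrt N)$. So $R_B\prec\sqrt N$ in both systems.

The variable $R_B$ depends only on the paths of the agents $j\ne1$ after the initial rest. Let $c_N$ be its mean in the reduced system started from its stationary resting law. By Lemma 3.4(iii), its mean in the reduced system from any configuration is $c_N+o(1)$. By (2.2) and (2.3), passing to the true system changes this mean by $O_\prec(\sqrt{A/N}\,\sqrt N)$. Hence
$$\mathbb E[R_B\,|\,\text{past}]=c_N+O_\prec(N^{1/4}).$$
Separating conditional means from martingale differences, we obtain
$$\frac1K\sum_B(R_B-c_N)\prec\frac{N^{1/4}}A+\frac{\sqrt{NK/A}}K\le2N^{-1/4}.$$
This proves the limit.

For one conforming agent and any bounded $\chi$, summing (4.3) gives
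$$\sum_{\rm monitored}(\chi(\omega_j)-\mathbf E\chi)\prec\sqrt K+K/A+K/\sqrt N\prec\sqrt N .$$
Taking $\chi=\psi$ bounds $Z_j$. If agent $1$ conforms, let another agent take the distinguished role. The last assertion follows with $\chi=\mathcal Ip$ and $\chi=\int L[z,u,m^a_t]dt$. ∎

### 4.3. Communication through the Mean Field

No agent knows $\sum_jZ_j$. We now deliver it to all of them.

**Lemma 4.4.** *There is a decentralized* round *of $\ell+1$ periods in which agent $j$ turns a private input $v_j\in[-\frac12,\frac12]$ into a uniformly bounded output $\xi_j$, with the following property. Let $\bar v,\bar\xi$ be the averages over $j\ne1$, and put $v^*=\max_{j\ne1}|v_j|$ and $e=|\bar v|+N^{-1/2}$. Given the past,*
$$\bar\xi\prec e,\qquad\mathbb E\bar\xi-\bar v\prec e^2,\qquad\mathbb E\xi_j-\bar v\prec v^*|\bar v|+N^{-1/2}.$$

*Proof. Construction.* Some control $u^+$ without a seed fails to preserve $\bar m$ in the environment $\bar m$. Otherwise, switch from rest to a nonzero constant control at time $t$, on an arbitrary event $B$ observed by then. Differentiating $\mathbb E\phi(z)$ at $t+$ would give $\mathbb E[1_B\phi'(z_t)]=0$. The filter would then always be uniform, contradicting Lemma 4.1.

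Consider the one-shot case in which the seed is a fair sign $\sigma$. The agent uses $u^+$ if $\sigma=1$ and rests if $\sigma=-1$. Let $m^\pm$ be the flows conditional on $\sigma$. They differ: otherwise $m=m^-$ would be the resting flow $\bar m$, and $u^+$ would preserve it.

Proposition 4.2 with $Z=\{\sigma=-1\}$ gives, after scaling, a pair $(p,\psi)$ with $\langle p,m^+-m^-\rangle=2$. Subtracting a multiple of $1_{\{\sigma=-1\}}$ from $\psi$ does not change $H$, so we may assume $\mathbf E\psi=0$. Then $\int g(x,\pm1)\bar m(dx)=\pm1$.

In a round, agent $j$ rests for $\ell$ periods, draws $\sigma_j$ with mean $v_j$, and plays accordingly for one period. It outputs $\xi_j=\psi(\omega_j)-c_N'$, with $c'_N$ defined below.

*Analysis.* First consider the reduced system, started from its stationary resting law. This law is exchangeable. So the law of any symmetric statistic, given the signs, depends only on their average $s$.

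Suppose temporarily that the signs are i.i.d. with mean $s_0$. Apply Lemma 3.6(i) to the last two periods, and compare the means by Lemma 3.4, as in the proof of Lemma 3.6(ii). For regular $\Gamma$ this gives $\bar\Gamma-\mathbf E\Gamma\prec|s_0|+N^{-1/2}$, uniformly in $s_0$. If $s_0$ is a possible value of $s$, it is the most likely one and has probability at least $1/N$. Conditioning on such an event preserves $\prec$. Hence, given the signs,
$$\bar\psi\prec|s|+N^{-1/2},\qquad R/n\prec s^2+1/N .$$

By Lemma 3.6(ii) for the resting plan, $\mathbb Eg(z_j(0),\pm1)=\pm1+e_\pm$ with $e_\pm\prec N^{-1/2}$. Put $c'_N=(e_++e_-)/2$. Taking conditional expectations in (4.4) gives
$$\mathbb E[\bar\psi\,|\,\text{signs}]=c_N'+s+O_\prec(s^2+1/N).$$
For the actual signs, $\mathbb Es=\bar v$ and $s-\bar v\prec N^{-1/2}$. This proves the first two bounds.

Only resting agents have $\psi\ne0$, and they are exchangeable. Thus, outside the exponentially unlikely event $\{s>3/4\}$,
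$$\mathbb E[\psi(\omega_j)\,|\,\text{signs}]=\frac{1-\sigma_j}{1-s}\,\mathbb E[\bar\psi\,|\,\text{signs}]=(1-\sigma_j)\bar v+O_\prec(\bar v^2+N^{-1/2}).$$
This proves the third bound.

By Lemma 3.4(iii), an arbitrary initial configuration causes an error smaller than every power of $N$. Over one round, the density of the true system with respect to the reduced one is within $C'\sqrt{\ell/N}$ of $1$ in $L^2$. It therefore preserves the first bound, changes $\mathbb E\bar\xi$ by $O_\prec(eN^{-1/2})$, and changes $\mathbb E\xi_j$ by $O_\prec(N^{-1/2})$. ∎

**Proposition 4.5.** *A review can be followed by a decentralized* relay *of duration $o(N)$, after which each agent $j\ne1$ holds a number $\Theta_j$ with the following properties. Uniformly in the past and in the control of agent $1$:*

(i) *$\max_{j\ne1}|\Theta_j-X|\to0$ in probability;*

(ii) *for each fixed $\eta$, all the $\Theta_j$ lie on the same side of $\eta$ with probability $1-o(1)$.*

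*Proof.* A *stage* consists of $\lceil N^{0.8}\rceil$ rounds with fixed inputs, clipped to $[-\frac12,\frac12]$. Let $\hat v_j$ be the average output of agent $j$. Lemma 4.4 and Burkholder's inequality give
$$\hat v_j-\bar v\prec N^{-0.4}+v^*|\bar v|,\qquad\frac1n\sum_{j\ne1}\hat v_j-\bar v\prec e^2+eN^{-0.4}.\tag{4.5}$$
Below we discard events of probability $o(1)$ and suppress factors $N^\varepsilon$, with $\varepsilon$ arbitrarily small.

After the review, each agent draws a fair sign $\beta_j$. Put
$$\Theta=\frac1K\sum_{j\ne1}(Z_j+N^{0.45}\beta_j).$$
By Lemma 4.3, $\Theta-X\to0$ in probability.

The inputs of the first stage are $v_j=N^{-0.6}(Z_j+N^{0.45}\beta_j)$. They are $O(N^{-0.1})$, so none is clipped, and $\bar v=N^{-0.6}(K/n)\Theta=O(N^{-0.6})$. By (4.5), each $\hat v_j$ is $O(N^{-0.4})$ and their average is $\bar v+O(N^{-0.9})$.

The inputs of the second stage are $N^{0.3}\hat v_j$. They are again $O(N^{-0.1})$, and their average is $N^{-0.3}(K/n)\Theta+O(N^{-0.6})$. By (4.5), every second-stage output $\hat v_j'$ is within $O(N^{-0.4})$ of this average. Hence $\Theta_j=N^{0.3}(n/K)\hat v'_j$ satisfies
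$$\max_{j\neq1}|\Theta_j-\Theta|\le N^{-0.09}$$
with probability $1-o(1)$. This proves (i).

The signs $\beta_j$ prevent agent $1$ from steering $\Theta$ to the threshold. Given the scores, the event $|\Theta-\eta|\le N^{-0.09}$ confines $\sum\beta_j$ to an interval of length at most $2N^{0.46}\log N$. Each value of this sum has probability at most $C/\sqrt N$. This proves (ii). ∎

The rules and the constants $c_N,c_N'$ do not depend on which agent is labelled $1$.

## 5. $\epsilon$-Nash Equilibria beyond the Critical Horizon

### 5.1. Enforcement of a Plan

**Theorem 5.1.** *Assume (A1)–(A4) and $T_N/N\to\infty$. Let $a,b$ be plans of period $\tau$, let $p\in\mathcal H$, and put*
$$\epsilon^*=J(a)-\min\{\mathcal V(m^a,p),\mathcal V(m^b)\}.$$
*There are symmetric decentralized $(\epsilon^*+o(1))$-Nash profiles whose costs tend to $J(a)$ and which satisfy (2.1) with the periodic flow $m^a$.*

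*Proof.* The function $p\mapsto\mathcal V(m^a,p)$ is Lipschitz on $\mathcal H$. By Proposition 4.2 and a diagonal argument, we may assume (4.2). Choose $K$ as in Section 4.2 with $K=o(T_N)$. Fix $\eta>0$ and an integer $k_0$.

A *cycle* is a review followed by a relay, and an *epoch* consists of $k_0$ cycles. Each agent begins every epoch by following these rules. If $\Theta_j>\eta$ at the end of a cycle, agent $j$ repeats the plan $b$ until the epoch ends. Unmonitored periods occupy a fraction $o(1)$ of a cycle, and the last incomplete epoch is negligible.

If everyone conforms, Lemma 4.3 and Proposition 4.5 show that nobody switches in a given epoch, with probability $1-o(1)$. Together with Lemma 3.6, this proves the assertions about the costs and the mean field.

Now let agent $1$ deviate arbitrarily. By Proposition 4.5(ii), with probability $1-o(1)$ the other agents act unanimously throughout an epoch. Let $Y$ be the average cost of agent $1$ over a cycle, and condition on the past at its start.

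If the others repeat $b$, Lemmas 3.2 and 3.6, applied period by period, give $\mathbb EY\ge\mathcal V(m^b)-o(1)$.

If the others conduct a review, the same lemmas give
$$\mathbb E[Y+X/\tau]\ge\mathcal V(m^a,p)-o(1).$$
We have $|X|\le C'$. Except on an event of probability $o(1)$, either $X\le2\eta$ or the others switch. Thus
$$\mathbb EY\ge\mathcal V(m^a,p)-2\eta-C'\,\mathbb P(\text{switch})-o(1).$$

The others switch at most once per epoch. The deviation therefore costs at least
$$\min\{\mathcal V(m^a,p),\mathcal V(m^b)\}-2\eta-C'/k_0-o(1).$$
Let $\eta\to0$ and $k_0\to\infty$ sufficiently slowly with $N$. ∎

### 5.2. Efficient Plans and the Main Result

- **(A5)** $L(x,0,x')\le L(x,u,x')$ for all $x,u,x'$.

**Lemma 5.2.** *Assume (A1)–(A5). For arbitrarily large $\tau$ there are plans $a,b$ of period $\tau$ and a price $p\in\mathcal H$ such that*
$$J(a)\le J_*+C\gamma^{1/3},\qquad\mathcal V(m^a,p)\ge J(a)-\frac{C\gamma^{-1/3}}{\tau},\qquad\mathcal V(m^b)\ge J_{\rm MF}-C\gamma^2 .$$

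*Proof.* Let $\tau'$ be the length of the working phase, and take the least admissible $\tau_0$. For large $\tau'$ we have $\tau_0/\tau\le C\gamma^2$.

*Step 1: a fixed point.* Let $\lambda\ge0$, and let $m^*$ be a target flow on the working phase. Given a flow $m$, define a price on that phase by
$$\delta(p(t,\cdot))=\lambda\,(m_t-m_t^*,\delta)_{H^{-1}}\qquad(\delta\in H^{-1}).$$
Then $|p|\le C\lambda$. We claim that there is a plan whose working control is optimal within $1$ for the total cost $\int(L[z,u,m_t]+p)\,dt$, where $m$ is the plan's own periodic flow.

Let $\mathcal K$ be the compact convex set of flows on $[0,\tau]$ with $W(m_t,m_s)\le C|t-s|^{1/2}$. We take $C$ large enough that it contains every controlled flow. For $m\in\mathcal K$, start a generic agent from $m_\tau$ in the environment $m$, and let it rest until $\tau_0$.

The steering argument of Lemma 3.4 shows that its law at time $\tau_0$ is continuous in $m$, in total variation. By (2.2), its subsequent cost and its flow are continuous in $m$, uniformly over working controls. So finitely many open sets cover $\mathcal K$, on each of which one control is optimal within $1$. Mix these controls using a partition of unity. The resulting flow defines a continuous map $\mathcal K\to\mathcal K$. A fixed point, given by Schauder's theorem, is consistent and periodic. This proves the claim.

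*Step 2: the plan $b$.* Take $\lambda=0$. By Lemma 3.1, the working phases form a long-run MFG solution as $\tau'\to\infty$. Since $\tau_0/\tau\le C\gamma^2$, the third inequality follows for large $\tau'$.

*Step 3: the target.* Let $S=\lceil\gamma^{-2/3}\rceil$. Choose a profile with large $N,T$ and $J^N\le J_*+\gamma$. For some interval of length $S$ and some past, the conditional average social cost on that interval is at most $J_*+2\gamma$.

Given this past, each agent has a starting point and a control depending on its own new observations. Let $\mathbf P^*$ be the uniform mixture of the corresponding generic agents in the environment $\bar m$, and let $m^*$ be its flow. By (2.2), the joint law of any two actual agents is within $C\gamma\sqrt S$ of the product of their generic laws. Hence
$$\frac1S\mathbf E^*\int L[z,u,m^*_t]\,dt\le J_*+C\gamma^{2/3}.$$
Take $\tau'$ to be a multiple of $S$, and repeat $m^*$ over the working phase.

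*Step 4: the plan $a$.* Apply Step 1 with $\lambda=\gamma^{-1/3}$, and write $m=m^a$. On each interval $I$ of length $S$, the value $\underline V_I$ for the cost $L+p$ is at most the cost of the mixture from Step 3. Changing its environment from $\bar m$ to $m$ costs at most $C\lambda S\gamma\sqrt S$.

Let $J'$ be the average cost of $a$ over the working phase. Lemma 3.1 and the definition of $p$ give
$$J'+\frac\lambda{\tau'}\int|m_t-m_t^*|_{-1}^2dt\le J_*+\frac C{\tau'}\int|m_t-m^*_t|_{-1}dt+C\lambda\Big(\gamma\sqrt S+\frac1S\Big)+\frac1{\tau'} .$$
Since $Cx-\lambda x^2\le C^2/(4\lambda)$, the first inequality follows.

On the resting phase, put $p(t,x)=-L[x,0,m_t]$. By (A5), $L+p$ is nonnegative there, and it vanishes under $a$. On the working phase, Lemma 3.1 shows that $a$ is within $1+C\lambda$ of $\underline V$. This gives the second inequality. ∎

**Theorem 5.3 (Main Result).** *Assume (A1)–(A5). There is a constant $C_*$, depending only on $M$, with the following property. If*
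$$J_{\rm MF}>J_*+C_*\gamma^{1/3},\tag{5.1}$$
*then, for any horizons $T_N\to\infty$, the following are equivalent.*

(a) *$T_N/N\to\infty$.*

(b) *Some asymptotic Nash equilibrium with a deterministic mean field has $\limsup J^N\le J_*+C_*\gamma^{1/3}$.*

(c) *Some asymptotic Nash equilibrium with a deterministic mean field has $\limsup J^N<J_{\rm MF}$.*

*Proof.* Let $C_*$ be twice the constant of Lemma 5.2. By (5.1), the plans of that lemma satisfy $\mathcal V(m^b)\ge J(a)$. Under (a), Theorem 5.1 therefore applies with $\epsilon^*\le C\gamma^{-1/3}/\tau$. Letting $\tau\to\infty$ sufficiently slowly with $N$ gives (b).

By (5.1), (b) implies (c). If (a) fails, then $T_N=O(N)$ along a subsequence. Theorem 3.3 gives $\liminf J^N\ge J_{\rm MF}$ along it, so (c) fails. ∎

The coupling strength $\gamma$ is fixed in this theorem. It limits the efficiency of the equilibria, but their Nash error tends to zero.

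### 5.3. Monotone Costs and Random Mean Fields

**Theorem 5.4.** *Assume (A1)–(A5) and $L=L_0(x,u)+k(x,x')$, where $k$ is a symmetric positive semidefinite kernel with $|k|\le M$. If $T_N\to\infty$ and $T_N/N\to0$, every asymptotic Nash equilibrium satisfies*
$$\liminf J^N\ge J_{\rm MF}-C\gamma^{1/3}.$$

*Proof.* Write $k(\mu,\mu')=\iint k\,d\mu\,d\mu'$, and let "avg" denote the time average. Step 1 of Lemma 5.2, with $\lambda=0$ and $\tau'=T_N$, gives a consistent pair $(m,u)$ on $[0,T_N]$. Its cost is $\mathcal V(m)+o(1)$, and $\liminf\mathcal V(m)\ge J_{\rm MF}$.

Take $S=\lceil\gamma^{-2/3}\rceil$ in (3.1), and use only $\delta_N\le\pi$. This gives
$$J^N\ge\mathcal V(m)+\operatorname{avg}\mathbb E\,k(\mu^N,\mu^N-m)-C\gamma^{2/3}-o(1).\tag{5.2}$$

Put $\hat m=\mathbb E\mu^N$. Let agent $1$ deviate to a concatenation of controls on intervals of length $S$. Each begins with one unit of rest, whose observations are discarded. By Lemma 3.1, the concatenation can be chosen optimal within $C/S$ for the average cost $L[x,u,\hat m_t]$ in the environment $m$.

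Since $T_N/N\to0$, we may pass to the reduced system, and replace $\mu^N$ by $\mu^\circ$ in the drift of agent $1$, with total variation error $o(1)$. Then $\mathbb E\mu^\circ=\hat m+o(1)$. Given the other agents, agent $1$ is a generic agent in the environment $\mu^\circ$.

Compare its law with the law in the environment $m$. Each resting unit contracts total variation by a fixed factor, and each interval adds at most $C\gamma\sqrt S$. So, after a negligible initial stretch, the two laws on each interval are within $C\gamma\sqrt S$. The Nash property and comparison with $u$ give
$$J^N\le\mathcal V(m)+\operatorname{avg}k(m,\hat m-m)+C\gamma^{2/3}+o(1).$$
Together with (5.2), this yields $\operatorname{avg}\mathbb E\,k(\mu^N-m,\mu^N-m)\le C\gamma^{2/3}+o(1)$. By the Cauchy–Schwarz inequality for $k$, the middle term of (5.2) is at least $-C\gamma^{1/3}-o(1)$. ∎

## 6. An Explicit Example with a Monotone Cost

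Take $U=[-1,1]$, $h(x)=(\cos x,\sin x)$ and $f(x,x')=\gamma\kappa(x-x')$. Here $\kappa$ is the multiple of $\sum_{k\ge1}2^{-k}\sin kx$ with $\|\kappa'\|_\infty=1$. Let
$$L=u^2-\cos x+(1+\cos x)(1+\cos x')=u^2+1+\cos x'+\cos x\cos x' .$$
For small $\gamma>0$, (A1)–(A5) hold with a fixed $M$, and $L$ has the form required by Theorem 5.4. We verify (5.1).

A resting agent has $|\mathbb E\cos z_t|\le C\gamma+e^{-t/2}$ in every environment. Comparison with rest shows that any long-run MFG solution satisfies
$$\operatorname{avg}\big(\mathbb Eu^2+m_t(\cos)^2\big)\le C\gamma+o(1).$$
Hence $J_{\rm MF}\ge1-C\sqrt\gamma$.

Now let $\hat\pi$ be the filter designed for a uniformly distributed Brownian motion, restarted at integer times. Let every agent use $u=\beta\hat\pi_t(\sin)$, where $0<\beta\le1$. By Doeblin's condition and (2.2), on late unit intervals any pair of agents is within $C(\beta+\gamma)$ of two independent stationary Brownian agents, in total variation. Itô's formula gives, in the long run and for $i\neq j$,
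$$\operatorname{avg}\mathbb E\cos z_i=-2\operatorname{avg}\mathbb E[u_i\sin z_i]+O(\gamma)=-2c_1\beta+O(\beta^2+\gamma),$$
$$\operatorname{avg}\mathbb E[\cos z_i\cos z_j]=O(\beta^2+\gamma).$$
The constant $c_1=\int_0^1\mathbb E\hat\pi_t(\sin)^2dt$, computed for the Brownian agent, is positive by the argument of Lemma 4.1. A small fixed $\beta$ thus gives $J_*\le1-c$ for all small $\gamma$, and (5.1) follows.

Fix any sufficiently small $\gamma>0$. If $T_N=o(N)$, every asymptotic Nash equilibrium has limiting cost at least $1-C\gamma^{1/3}$. If $T_N/N\to\infty$, there is one with limiting cost at most $1-c/2$.

## 7. Comparison with Games with Public Monitoring

Cardaliaguet and Rainer [4] obtain a folk theorem for ergodic costs, also in terms of $\epsilon$-Nash equilibria. Their agents observe every position, so each can test every other directly, and the horizon is infinite at fixed $N$. Here no agent observes another, and the question is the joint scaling of $T$ and $N$.

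Theorem 3.3 is related to the anti-folk theorems for large repeated games [8, 10, 15], which also bound one player's influence on a noisy signal. The closest antecedent of the linear scale is the work of Sugaya and Wolitzky [19]. They relate cooperation in repeated games to the discount rate and the per-capita capacity of the monitoring channel, and their positive results use public monitoring. In the present model the monitoring signal and the agreement about it must both be produced from private observations.

The relay resembles the listen-then-amplify protocols for the noisy PULL model [5], in which a single source also needs a time at least linear in the population size to be heard [3]. Those agents display messages from a fixed alphabet. Here the channel is a nonlinear partially observed diffusion, and the source is an adversary who sees all the observations.

## 8. Conclusions

Under (A1)–(A5) and the inefficiency condition (5.1), asymptotic Nash equilibria with a deterministic mean field can improve on the MFG exactly when $T_N/N\to\infty$. Restricting agents to noisy observations of their own states therefore justifies the mean field description up to horizons of order $N$, and no further.

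The equilibria constructed here are approximate and use private randomization. We have not determined the threshold for exact equilibria, or described equilibria with random mean fields when $T_N/N$ has a finite positive limit.
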